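\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HD}{\mathbf{H}\mathbf{D}}
\newcommand{\Cemp}{\mathbf{C}_{\mathrm{emp}}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\de}{\boldsymbol{\delta}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Xd}{\mathcal{X}_d}

\begin{document}
\title{Beyond Root-$n$ Accuracy in Preconditioned Data Sparsification: Sharp Exponents for the Mean and Covariance}
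\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pourkamali-Anaraki and Becker compress $n$ samples in $\R^p$ by applying a common random rotation and keeping $m$ random entries of each sample. Their unbiased estimators of the sample mean and covariance converge like $n^{-1/2}$. We determine how far this can be improved on data of covering dimension $d\ge2$. For fixed $p$ and $3\le m\le p/2$, the best worst-case error of an unbiased estimator is $n^{-1/2-\max\{1/d-1/(m-1),\,0\}}$, up to logarithms, for the mean and the covariance alike. A uniformly random rotation attains this rate, and no preconditioner does better. Allowing bias and arbitrary adaptive linear measurements is worth at most one more entry per sample. The randomized Hadamard preconditioner behaves differently: with $m$ fixed, no estimator beats $n^{-1/2}$, while order $\log^2 n$ entries suffice to reach the minimax rate $(nm/p)^{-1/2-1/d}$ up to logarithms.
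\end{abstract}

\section{Introduction}
Principal component analysis (PCA) depends on a data set only through its sample mean and covariance. When the samples $\x_1,\ldots,\x_n\in\R^p$ arrive in a stream or sit on many machines, these statistics must often be computed from a compressed copy. The sparsification scheme of Pourkamali-Anaraki and Becker~\cite{PB} makes such a copy in one pass. Every sample is multiplied by the same random orthogonal matrix, called the preconditioner, and then $m$ of its $p$ entries are kept, chosen afresh for each sample.

The estimators in~\cite{PB} are unbiased and have error of order $n^{-1/2}$. For unit-norm samples, their mean estimator has mean squared error exactly $(p/m-1)/n$, even if all the samples are equal. This looks like the usual statistical rate. However, the targets are statistics of the given samples, with no underlying population, so all of the error comes from the discarded entries. If the data have low intrinsic dimension, the discarded entries of one sample can be partly predicted from the other samples. The rate $n^{-1/2}$ need not be a barrier.

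We find the rate that replaces it. The only assumption is that, for every $K$, the data can be grouped into $K$ clusters of radius about $K^{-1/d}$. We assume no smoothness, low rank or generative model. Under this assumption $m$ enters the \emph{exponent} of $n$. For unbiased estimators no power of $n$ can be gained while $m\le d+1$, and beyond that point every additional entry raises the exponent.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the tools for predicting discarded entries. Sections~\ref{sec:mean} and~\ref{sec:cov} construct the estimators. Section~\ref{sec:unbiased} proves the matching lower bound, and Section~\ref{sec:general} treats arbitrary estimators.

\subsection{Setup}
Throughout, $3\le m\le p/2$, $n\ge p$ and $N=n/p$. Fix real numbers $d\ge2$ and $A\ge1$. The class $\Xd$ consists of the data sets $\X=[\x_1,\ldots,\x_n]$ in the unit ball such that
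\begin{equation}\label{eq:class}
\text{for every integer }K\ge1,\text{ the samples are covered by $K$ balls of radius }AK^{-1/d}.
\end{equation}
For a suitable $A$, this includes all samples from a compact $d$-dimensional manifold or from a set of upper box dimension less than $d$. Our lower bounds hold already for $A=1$.

The preconditioner $\UU$ is a random orthogonal matrix independent of the data. We call it \emph{Haar} if it is uniformly distributed. We call it \emph{Hadamard} if $\UU=\HD$ as in~\cite{PB}, where $\mathbf{H}$ is the normalized Walsh--Hadamard matrix and $\mathbf{D}$ is a diagonal matrix of independent random signs. Put $\y_i=\sqrt p\,\UU\x_i$. The masks $S_1,\ldots,S_n$ are independent uniform $m$-subsets of $\{1,\ldots,p\}$. We write $\y_T$ for $\y$ with the entries outside $T$ set to zero, and $\e_j$ for the $j$-th canonical basis vector.

An estimator is a measurable, possibly randomized, function of $\UU$, the masks and the vectors $(\y_i)_{S_i}$. Its target is
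\[
\overline{\x}=\frac1n\sum_{i=1}^n\x_i\qquad\text{or}\qquad\Cemp=\frac1n\sum_{i=1}^n\x_i\x_i^\top .
\]
Its \emph{error} is the root mean square distance to the target in the Euclidean or spectral norm, both written $\|\cdot\|$. It is \emph{unbiased} if, for every value of $\UU$ and every data set in the unit ball, its expectation over the masks and its own randomness equals the target. The estimators of~\cite{PB} have this property. Thus \eqref{eq:class} may be used to reduce variance, but the estimator must remain centered when \eqref{eq:class} fails.

The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ may depend on $p$. Their values can change from line to line. Finally, let
\[
\beta(q)=\max\Big\{\frac1d-\frac1q,\;0\Big\}.
\]

\subsection{Contributions}
Our main result, Corollary~\ref{cor:exact}, is that the optimal exponent for unbiased estimation is exactly $\frac12+\beta(m-1)$. Table~\ref{tab} places it among the other results. For example, when $d=2$, keeping $m=3$, $5$ and $11$ entries gives the rates $n^{-1/2}$, $n^{-3/4}$ and $n^{-9/10}$.

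\begin{table}[h]
\caption{Best exponent $\alpha$ in the worst-case error $n^{-\alpha+o(1)}$ over $\Xd$, for fixed $p,m,d,A$. Each row holds for the mean and for the covariance.}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Information kept per sample & Estimators & Exponent & Result\\
\midrule
$m$ entries, Haar preconditioner & unbiased & $\alpha=\frac12+\beta(m-1)$ & Cor.~\ref{cor:exact}\\[2pt]
$m$ entries, any preconditioner & unbiased & $\alpha\le\frac12+\beta(m-1)$ & Thm.~\ref{thm:unbiased}\\[2pt]
$m$ adaptive linear measurements & all & $\alpha\le\frac12+\beta(m)$ & Thm.~\ref{thm:adaptive}\\[2pt]
$m$ entries, Hadamard preconditioner & all & $\alpha=\frac12$ & Thm.~\ref{thm:hadamard}\\
\bottomrule
\end{tabular}
\end{table}

The lower bound has two ingredients. First, unbiasedness forces the average contribution of a sample to be a sum of functions of only $m-1$ of its entries. Second, $O(\log n)$ random parallel sheets of dimension $m-1$ suffice to control the mean square of every such sum over a full $p$-dimensional cube.

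The upper bound leaves the sampling step of~\cite{PB} unchanged and needs no knowledge of $d$ or $A$. One entry of each sample is used to remove bias. One might expect the covariance to require two such entries, but identity \eqref{eq:W} avoids that loss.

When $m\ge C\log^2n$ we also obtain the dependence on $p$ and $m$. Corollary~\ref{cor:large} and Theorem~\ref{thm:adaptive} show that the minimax error over all estimators and all linear measurements is then $(nm/p)^{-1/2-1/d}$, up to logarithms, and that the Hadamard scheme attains it.

\section{Related Work}\label{sec:related}
\subsection{Comparison with estimators from compressed samples}
Besides~\cite{PB}, the closest work is by Azizyan, Krishnamurthy and Singh~\cite{AKS}. They estimate $\Cemp$ from an independent random projection of each sample and prove that their rate is minimax optimal, up to logarithms, on unstructured data. Their bounds, including those for low-rank data, decay like $n^{-1/2}$. Matrix completion can recover the data exactly under low-rank or algebraic models~\cite{CR,OWNB}. Data satisfying \eqref{eq:class} may have full rank and need not lie on any variety of low degree. We are not aware of earlier upper or lower bounds that identify the exponent for this class.

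\subsection{Comparison with control variates}
The rate $n^{-1/2-1/d}$ is the optimal Monte Carlo rate for integrating Lipschitz functions on a $d$-dimensional cube~\cite{Bak}. Leluc et al.~\cite{LPSZ} attain it on metric spaces with nearest-neighbor control variates. Learned control variates have also been made exactly unbiased by sample splitting in survey sampling~\cite{SZ}. We borrow both ideas. In those settings the location of every point is known. Here it must be inferred from the same $m$ numbers that correct the bias, which produces the term $1/(m-1)$. Bounding the variance of an unbiased estimator one unit at a time, under a product prior, goes back to Godambe and Joshi~\cite{GJ}.

\subsection{Projections of low-dimensional sets}
Following Hunt and Kaloshin~\cite{HK}, Bara\'nski, Gutman and \'Spiewak~\cite{BGS} show that a typical rank-$q$ projection of a \emph{known} set of box dimension $d<q$ has an almost-everywhere inverse that is pointwise H\"older with any exponent below $1-d/q$. They also show that this is sharp. Their exponent explains the form of ours, since $n^{-\beta(q)}=(n^{-1/d})^{1-d/q}$, and the small sphere in Theorem~\ref{thm:adaptive} is in the spirit of such sharpness examples. These works do not learn the set or estimate moments, and they do not indicate which $q$ applies to sparsified data.

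Theorem~\ref{thm:hadamard} uses the familiar fact that the indicator of a subcube has a sparse Hadamard transform; see~\cite{BKW} for its use in embedding lower bounds. Discretizing a norm by the matrix Chernoff inequality, as in Lemma~\ref{lem:sheets}, is standard for point samples~\cite{CDL}.

\section{Preliminaries}\label{sec:prelim}
In Sections~\ref{sec:prelim}--\ref{sec:cov}, the preconditioner is Haar or Hadamard. Put $\lambda=5\sqrt{\log n}$, and let $\mathcal V$ be the set of nonzero vectors of the form $\x_i$ or $\x_i-\x_l$. Define the event
\[
\GG=\big\{\sqrt p\,\|\UU\vv\|_\infty\le\lambda\|\vv\|\text{ for all }\vv\in\mathcal V\big\}.
\]
For an integer $1\le q<m$, we use a parameter $\tau_q$ in either of two cases:
\begin{enumerate}
\item[(a)] $\UU$ is Haar and $\tau_q=\frac12N^{-1/q}$;
\item[(b)] $\UU$ is Haar or Hadamard, $q\ge100\log^2n$, and $\tau_q=\frac12$.
\end{enumerate}
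A statement involving $\tau_q$ applies whenever one of these cases holds.

\begin{lem}\label{lem:small}
We have $\P(\GG^c)\le n^{-9}$. If $\vv\in\mathcal V$ and $T$ is a uniform $q$-subset independent of $\UU$, then
\begin{equation}\label{eq:small}
\P\big\{\GG\text{ holds and }\sqrt p\,\|(\UU\vv)_T\|\le\tau_q\sqrt q\,\|\vv\|\big\}\le1/N.
\end{equation}
\end{lem}
\begin{IEEEproof}
We use the inequalities (I1)--(I5) listed in Appendix~\ref{app:ineq}. By (I1) and a union bound, $\P(\GG^c)\le2n^3e^{-\lambda^2/2}\le n^{-9}$. In case (a), \eqref{eq:small} follows from (I2). In case (b), fix $\UU$ in $\GG$. The numbers $p(\UU\vv)_j^2/(\lambda\|\vv\|)^2$ lie in $[0,1]$, and their sum over $T$ has mean $q/\lambda^2\ge4\log n$. By (I3), the sum is at most a quarter of its mean with probability at most $1/n$.
\end{IEEEproof}

A \emph{$q$-predictor} takes a $q$-subset $T$ and the entries $\y_T$, and returns a vector $\widehat\y$ that agrees with $\y$ on $T$ and has its other entries in $[-2\lambda,2\lambda]$. Its loss on sample $i$ is
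\begin{equation}\label{eq:loss}
a_i=\E_{T,j}\,(y_{ij}-\widehat y_{ij})^2=\frac{\E_T\|\y_i-\widehat\y_i\|^2}{p-q},
\end{equation}
where $T$ is a fresh uniform $q$-subset and $j$ is uniform outside $T$. Set
\[
\rho_q=A\,\tau_q^{-1}N^{-1/d}\log^2n .
\]
Since $d\ge2$, we have $\rho_q\ge N^{-1/2}\log^2n$.

\begin{thm}\label{thm:pred}
Let $\mathcal I$ contain each index independently with probability $1/2$. From the sparsified samples indexed by $\mathcal I$, and without knowing $d$ or $A$, one can construct a $q$-predictor such that, for every $\X\in\Xd$,
\[
\E\Big[1_{\GG}\,\frac1n\sum_{i=1}^na_i\Big]\le C\rho_q^2 .
\]
\end{thm}
\begin{IEEEproof}
The predictor combines clusterings at several scales. The details are in Appendix~\ref{app:pred}.
\end{IEEEproof}

This construction uses exhaustive search. Appendix~\ref{app:nn} gives a nearest-neighbor rule for case (a) with $q=m-1$. For fixed $p$ it takes $O(n^2)$ time and satisfies the same bound with $C_p$ in place of $C$.

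\section{The Sample Mean Estimator}\label{sec:mean}
Split the samples into two folds by fair coin flips, and train an $(m-1)$-predictor on each fold. Every sample is processed with the predictor from the other fold. We drop the index $i$ when discussing a single sample.

Choose $j$ uniformly from $S$, let $T=S\setminus\{j\}$, and let $\widehat\y$ be the prediction from $T$. Write $\de=\y-\widehat\y$ and $p'=p-m+1$. The entry $\delta_j$ is observed, so we can form
\begin{equation}\label{eq:z}
\z=\widehat\y+p'\delta_j\e_j,\qquad\qquad\widehat\x=\frac1{n\sqrt p}\,\UU^\top\sum_{i=1}^n\z_i .
\end{equation}

\begin{thm}\label{thm:mean}
The estimator $\widehat\x$ is unbiased, and its error on $\Xd$ is at most $C\rho_{m-1}N^{-1/2}$. With a Haar preconditioner, this is at most
\[
CA\,N^{-\frac12-\frac1d+\frac1{m-1}}\log^2n .
\]
\end{thm}
\begin{IEEEproof}
Consider one fold. Condition on $\UU$, on the split, and on the predictor trained on the other fold. The vectors $\z_i$ of our fold are then independent. Given $T$, the index $j$ is uniform on the $p'$ coordinates outside $T$, and $\de$ vanishes on $T$. Hence
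\begin{equation}\label{eq:zvar}
\E[\z\mid T]=\y,\qquad\E\|\z-\y\|^2\le p^2\,\E\,\delta_j^2=p^2a .
\end{equation}
This proves unbiasedness for every data set. The contribution of the fold to $\widehat\x-\overline\x$ has conditional mean square at most $pn^{-2}\sum_ia_i$. By Theorem~\ref{thm:pred}, its mean square on $\GG$ is at most $C\rho_{m-1}^2/N$. The triangle inequality combines the two folds.

Outside $\GG$ we still have $\|\y\|\le\sqrt p$ and $\|\widehat\y\|\le3\lambda\sqrt p$, so $\|\widehat\x-\overline\x\|\le C\lambda p$. This event adds at most $C\lambda pn^{-9/2}\le C/n$ to the error, which is within the stated bound.
\end{IEEEproof}

\section{The Covariance Estimator}\label{sec:cov}
We keep the two folds. Choose a second index $k$ uniformly from $S\setminus\{j\}$. Let $\z'$ be the vector in \eqref{eq:z} computed with $k$ in the role of $j$, that is, from the prediction based on $T'=S\setminus\{k\}$. Define
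\begin{equation}\label{eq:W}
\W=\widehat\y\widehat\y^\top+p'\,\e_j\big(y_j\z'-\widehat y_j\widehat\y\big)^\top+\y_T\,(\z-\widehat\y)^\top .
\end{equation}
Both predictions in \eqref{eq:W} use $m-1$ entries.

A second formula gives up one entry in exchange for a better dependence on $p$. Let $\widetilde\y$ be the output on $S\setminus\{j,k\}$ of an $(m-2)$-predictor trained on the other fold. With $\widetilde\de=\y-\widetilde\y$ and $p''=p-m+2$, define
\begin{equation}\label{eq:W2}
\widetilde\W=\widetilde\y\widetilde\y^\top+p''\widetilde\delta_j\big(\e_j\widetilde\y^\top+\widetilde\y\e_j^\top+\widetilde\delta_j\e_j\e_j^\top\big)+\B,\qquad
\B=p''(p''-1)\widetilde\delta_j\widetilde\delta_k\,\e_j\e_k^\top .
\end{equation}
The estimators are
\[
\widehat{\mathbf C}=\frac1{np}\UU^\top\Big(\sum_i\W_i\Big)\UU,\qquad\widetilde{\mathbf C}=\frac1{np}\UU^\top\Big(\sum_i\widetilde\W_i\Big)\UU .
\]
Either can be symmetrized without increasing its error.

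\begin{thm}\label{thm:cov}
Both estimators are unbiased. On $\Xd$, the error of $\widehat{\mathbf C}$ is at most $C\sqrt{p\log n}\,\rho_{m-1}N^{-1/2}$, and the error of $\widetilde{\mathbf C}$ is at most $C\rho_{m-2}N^{-1/2}\log n$.
\end{thm}
\begin{IEEEproof}
Condition as in Theorem~\ref{thm:mean}. Since $\widehat\y_T=\y_T$,
\[
\E\big[\widehat\y\widehat\y^\top-p'\widehat y_j\e_j\widehat\y^\top\mid T\big]=\y_T\widehat\y^\top,\qquad
\E\big[\y_T(\z-\widehat\y)^\top\mid T\big]=\y_T(\y-\widehat\y)^\top .
\]
These add up to $\y_T\y^\top$, whose mean is $\frac{m-1}p\y\y^\top$. Given $T'$ and $j$, the index $k$ is uniform outside $T'$, so $\E[\z'\mid T',j]=\y$. Thus the remaining term $p'y_j\e_j\z'^\top$ has mean $\frac{p'}p\y\y^\top$, and $\E\W=\y\y^\top$. Next,
\[
\W-\y\y^\top=(\widehat\y\widehat\y^\top-\y\y^\top)+p'\e_j\big(y_j(\z'-\y)+y_j\de+\delta_j\widehat\y\big)^\top+p'\delta_j\y_T\e_j^\top .
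\]
On $\GG$, the entries of $\y$ and $\widehat\y$ are at most $2\lambda$ in magnitude. By \eqref{eq:loss} and \eqref{eq:zvar}, $\E\|\W-\y\y^\top\|_F^2\le C\lambda^2p^4a$. Summing variances within each fold and applying Theorem~\ref{thm:pred} gives the first bound on $\GG$.

Now consider \eqref{eq:W2}, and let $a$ be the loss of the $(m-2)$-predictor. Given $S\setminus\{j,k\}$, the pair $(j,k)$ is uniform among ordered pairs of distinct remaining coordinates. The conditional mean of $\widetilde\W$ is therefore $(\widetilde\y+\widetilde\de)(\widetilde\y+\widetilde\de)^\top=\y\y^\top$. On $\GG$ we have $\|\widetilde\de\|_\infty\le3\lambda$, so
\[
\E\|\widetilde\W-\B-\y\y^\top\|_F^2\le C\lambda^2p^3a,\qquad\|\B\|\le9\lambda^2p^2,
\]
and
\[
\E\B\B^\top=\E\B^\top\B=p''(p''-1)\,\E\sum_{s\ne t}\widetilde\delta_s^2\widetilde\delta_t^2\,\e_s\e_s^\top\preceq9\lambda^2p^3a\,\mathbf I .
\]
Center $\widetilde\W-\B$ and $\B$ separately. Sum the Frobenius variances for the first part, and apply the matrix Bernstein inequality (I4) to the second. After division by $np$, the error on $\GG$ is at most
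\[
C\lambda\sqrt{\log n}\,\rho_{m-2}N^{-1/2}+C\lambda^2N^{-1}\log n\le C\rho_{m-2}N^{-1/2}\log n .
\]
Finally, $\|\W\|$ and $\|\widetilde\W\|$ never exceed $C\lambda^2p^3$. Hence $\GG^c$ adds at most $C\lambda^2p^2n^{-9/2}\le C/n$ to either error.
\end{IEEEproof}

\begin{cor}\label{cor:large}
Let $m\ge m_0:=\lceil400\log^2n\rceil+2$. With a Haar or Hadamard preconditioner, the mean and the covariance have unbiased estimators whose errors on $\Xd$ are at most
\[
CA\,(nm/p)^{-\frac12-\frac1d}\log^5n .
\]
\end{cor}
\begin{IEEEproof}
Put $t=\lfloor m/m_0\rfloor$. For each sample, draw $t$ independent uniform $m_0$-subsets of $\{1,\ldots,p\}$, and map their union into $S_i$ by a uniformly random injection. Because $S_i$ is uniform, this is a uniformly random injection into $\{1,\ldots,p\}$. The images of the subsets are thus again independent and uniform.

We have simulated the scheme with $m_0$ entries on the data set in which each sample is repeated $t$ times. That data set has the same mean and covariance and satisfies \eqref{eq:class}. Its size is $nt\le n^2$, so case (b) applies. Use $\widehat\x$ and $\widetilde{\mathbf C}$, noting that $nt/p\ge nm/(2pm_0)$ and $m_0^{1/2+1/d}\le C\log^2n$.
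\end{IEEEproof}

\section{The Lower Bound for Unbiased Estimators}\label{sec:unbiased}
Our estimators spend one entry on removing bias. We now show that no unbiased estimator can avoid this cost. In this section, $q=m-1\ge2$.

\begin{thm}\label{thm:unbiased}
For every distribution of the preconditioner and every unbiased estimator of $\overline\x$ or $\Cemp$, there is a data set in $\Xd$ on which the error is at least
\[
c_p\,n^{-\frac12-\beta(m-1)}(\log n)^{-\frac1{m-1}} .
\]
\end{thm}

Let $Q=[-p^{-1/2},p^{-1/2}]^p$, a cube inside the unit ball. A function on $Q$, or on a product grid, has \emph{order at most $q$} if it is a sum of functions that each depend on at most $q$ coordinates.

\subsection{The Structure Forced by Unbiasedness}
\begin{lem}\label{lem:order}
For each $m$-subset $S$, let $\phi_S:Q\to\R$ depend only on the coordinates in $S$. If the average of the $\phi_S$ has order at most $m-1$, then so does each $\phi_S$.
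\end{lem}
\begin{IEEEproof}
Let $Z_t$ be the operator that sets the $t$-th argument of a function to zero. These operators commute, so $\Delta_S=\prod_{t\in S}(I-Z_t)$ annihilates any function that ignores some coordinate in $S$. It therefore annihilates the average and every $\phi_{S'}$ with $S'\ne S$. Hence $\Delta_S\phi_S=0$. Expanding the product writes $\phi_S$ as a signed sum of copies of itself, each with at least one coordinate of $S$ set to zero.
\end{IEEEproof}

\subsection{A Thin Set That Controls Functions of Low Order}
The next lemma gives a measure that is nearly $q$-dimensional at the relevant scales, but on which no function of order $q$ can be small unless it is small on all of $Q$.

\begin{lem}\label{lem:sheets}
There is a random probability measure $\nu$ on the ball of radius $4$ with the following properties.
\begin{enumerate}
\item[(i)] For $1\le K\le n$, its support is covered by $K$ balls of radius $C_p((\log n)/K)^{1/q}$.
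\item[(ii)] For each fixed orthogonal $\UU$, with probability at least $1/4$,
\[
\int f(\UU\om)^2\,d\nu(\om)\ge c_p\int_Qf(\w)^2\,d\w
\]
holds simultaneously for all Borel functions $f$ whose restriction to $Q$ has order at most $q$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $V$ be a uniformly random $q$-dimensional subspace, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Draw $\mathbf b_1,\ldots,\mathbf b_L$ independently and uniformly from the ball of radius $2$ in $V^\perp$, where $L=\lceil C_p\log n\rceil$. Let $\nu$ be the average of the uniform distributions on the sheets
\[
\Sigma_\ell=\big\{\om:\ \|\om-\Pi\om\|\le1,\ \|\Pi\om-\mathbf b_\ell\|\le2/n\big\},\qquad\ell=1,\ldots,L.
\]
For $\epsilon\le1$, each sheet is covered by at most $(3/\epsilon)^q$ balls of radius $\epsilon+2/n$. Taking $\epsilon=3(L/K)^{1/q}\ge2/n$ proves (i). If this $\epsilon$ exceeds $1$, a single ball of radius $4$ suffices.

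The law of $\nu$ is rotation invariant, so in (ii) we may take $\UU=\mathbf I$. Almost surely, every projection onto $q$ coordinates is injective on $V$. Hence, for some $\kappa>0$ depending only on $p$, with probability at least $1/2$,
\begin{equation}\label{eq:trans}
\|\vv_T\|\ge\kappa\|\vv\|\qquad\text{for all }\vv\in V\text{ and all }|T|=q .
\end{equation}
Fix such a $V$.

Divide $Q$ into $n^p$ equal cubic cells, and let $\Gamma$ be the grid of their centers. Every point of a cell is within $1/n$ of its center. Put
\[
\Gamma_\ell=\{\w\in\Gamma:\ \|\Pi\w-\mathbf b_\ell\|\le1/n\}.
\]
The cells with centers in $\Gamma_\ell$ lie inside $\Sigma_\ell$. Each grid point belongs to $\Gamma_\ell$ with probability exactly $(2n)^{q-p}$.

Suppose two points of $\Gamma_\ell$ agree on a $q$-subset $T$. Write their difference as $\vv+\vv'$, with $\vv\in V$ and $\|\vv'\|\le2/n$. Then $\vv_T=-\vv'_T$, and \eqref{eq:trans} shows that the two points are within $2(1+1/\kappa)/n$ of each other. Consequently,
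\begin{equation}\label{eq:fiber}
\text{at most $C_p$ points of $\Gamma_\ell$ share any given values on $T$.}
\end{equation}

Let $\mathcal H$ be the space of functions of order at most $q$ on $\Gamma$, with norm $\|f\|_\Gamma^2=n^{-p}\sum_{\w\in\Gamma}f(\w)^2$. Its dimension is at most $2^pn^q$. The quadratic forms
\[
M_\ell(f)=2^{p-q}n^{-q}\sum_{\w\in\Gamma_\ell}f(\w)^2
\]
are independent, and $\E M_\ell(f)=\|f\|_\Gamma^2$. If $f$ depends on at most $q$ coordinates, then \eqref{eq:fiber} gives $M_\ell(f)\le C_p\|f\|_\Gamma^2$. By the Hoeffding (ANOVA) decomposition, every $f\in\mathcal H$ is an orthogonal sum of at most $2^p$ such functions. The Cauchy--Schwarz inequality then gives $M_\ell(f)\le C_p\|f\|_\Gamma^2$ on all of $\mathcal H$.

If the constant in $L$ is large enough, the matrix Chernoff inequality (I5) shows that, with probability at least $1/2$,
\begin{equation}\label{eq:disc}
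\frac1L\sum_{\ell=1}^LM_\ell(f)\ge\frac12\|f\|_\Gamma^2\qquad\text{for all }f\in\mathcal H .
\end{equation}
Now let $f$ be as in (ii). For every offset $\uu$ in a cell centered at the origin, the function $\w\mapsto f(\w+\uu)$ belongs to $\mathcal H$. Apply \eqref{eq:disc} to it and integrate over $\uu$:
\[
\frac{2^{p-q}n^{-q}}L\sum_{\ell=1}^L\int_{\Sigma_\ell}f^2\ \ge\ \frac{n^{-p}}2\int_Qf^2 .
\]
Each sheet has volume at most $C_pn^{q-p}$, so (ii) follows.
\end{IEEEproof}

\subsection{The Exact Exponent}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:unbiased}]
Draw $\nu$ from Lemma~\ref{lem:sheets}, independently of $\UU$. Then draw $\om_1,\ldots,\om_n$ independently from $\nu$, and set
\[
\x_i=\tfrac12\e_p+r\om_i,\qquad r=c_p(\log n)^{-1/q}n^{-\beta(q)}\le\tfrac18 .
\]
These samples lie in the unit ball. If $c_p$ is small enough, property (i) covers them by $K\le n$ balls of radius $n^{-\beta(q)}K^{-1/q}\le K^{-1/d}$. For $K>n$ there is nothing to check. Thus $\X\in\Xd$.

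Fix $\UU$ and put $\uu=\UU^\top\e_p$. For the mean, let $F(\x)=\langle\uu,\x\rangle$. For the covariance, let $F(\x)=\langle\uu,\x\rangle\langle\e_p,\x\rangle$. Then $\theta=\frac1n\sum_iF(\x_i)$ equals $\uu^\top\overline\x$ or $\uu^\top\Cemp\e_p$. The given estimator yields an unbiased estimator $\widehat\theta$ of $\theta$ with no larger error.

Regard $F$ as a function of $\w=\UU\om$, where $\x=\frac12\e_p+r\om$. It is a polynomial of degree at most $2$, so it has order at most $q$. Its derivative in $w_p$ is $r$ for the mean. For the covariance, the derivative on $Q$ is
\[
r\big(\langle\e_p,\x\rangle+\langle\uu,\x\rangle\langle\uu,\e_p\rangle\big)\ge r\big(\tfrac12-2r\big)\ge r/4 .
\]

Fix $i$ and all samples other than $\x_i$. As a function of $\w_i=\UU\om_i$, with $\|\w_i\|\le4$, define
\[
\phi_{i,S}(\w_i)=n\,\E[\widehat\theta\mid\X,\UU,S_i=S]-\sum_{l\ne i}F(\x_l).
\]
This function depends only on the coordinates in $S$. By unbiasedness, its average over $S$ is $F$. Let $S_0=\{1,\ldots,m\}$ and $f_i=\phi_{i,S_0}-F$. By Lemma~\ref{lem:order}, $f_i$ has order at most $q$ on $Q$. Since $p\notin S_0$, its derivative in $w_p$ is at most $-r/4$ throughout $Q$. Therefore
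\begin{equation}\label{eq:fi}
\int_Qf_i^2\ge c_pr^2 .
\end{equation}

The masks are independent. Given $\X$ and $\UU$, the variables $\E[\widehat\theta-\theta\mid S_i]$ are thus projections of $\widehat\theta-\theta$ onto mutually orthogonal spaces. Bessel's inequality and $\P\{S_i=S_0\}\ge2^{-p}$ give
\[
\E\big[(\widehat\theta-\theta)^2\mid\X,\UU\big]\ge\frac{2^{-p}}{n^2}\sum_{i=1}^nf_i(\w_i)^2 .
\]
Suppose $(\nu,\UU)$ satisfies the conclusion of Lemma~\ref{lem:sheets}(ii). Integrate the $i$-th term over $\om_i$, with the other samples fixed. By \eqref{eq:fi}, the integral of $f_i(\w_i)^2$ is at least $c_pr^2$. The supposition holds with probability at least $1/4$, so the mean squared error averaged over our random data set is at least $c_pr^2/n$. That data set is independent of $\UU$, and hence some fixed $\X\in\Xd$ satisfies the same bound.
\end{IEEEproof}

\begin{cor}\label{cor:exact}
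Fix $p,m,d,A$. For both $\overline\x$ and $\Cemp$, the smallest worst-case error on $\Xd$, over all preconditioners and all unbiased estimators, is $n^{-1/2-\beta(m-1)}$ up to constants and powers of $\log n$. It is attained with a Haar preconditioner in $O(n^2)$ time.
\end{cor}
\begin{IEEEproof}
Theorem~\ref{thm:unbiased} is the lower bound. If $m>d+1$, use $\widehat\x$ and $\widehat{\mathbf C}$ with the predictor of Appendix~\ref{app:nn}. Otherwise use the estimators of~\cite{PB}, which average $n$ independent, bounded, unbiased terms given $\UU$.
\end{IEEEproof}

\section{Lower Bounds for Arbitrary Estimators}\label{sec:general}
We now drop unbiasedness. All data sets in this section have the form $\x_i=\frac12\e_p+r\om_i$, with $\om_i\perp\e_p$, $\|\om_i\|\le1$ and $r\le\frac12$. Then $\Cemp\e_p=\overline\x/2$. A lower bound for the mean therefore gives half that bound for the covariance, and we only treat the mean in the proofs.

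\subsection{Adaptive Linear Measurements}
\begin{thm}\label{thm:adaptive}
Suppose an algorithm takes at most $m$ linear measurements of each sample, in any order, choosing each one from all earlier answers and its own randomness. Its worst-case error on $\Xd$, for $\overline\x$ or $\Cemp$, is at least
\[
c\,\max\Big\{m^{-\frac12}n^{-\frac12-\beta(m)},\ (nm/p)^{-\frac12-\frac1d}\Big\}.
\]
\end{thm}
\begin{IEEEproof}
Let $M$ independent vectors be uniform on the unit sphere of a $D$-dimensional space, and suppose each is measured at most $k<D$ times. We claim that any estimate of their sum has mean squared error at least
\begin{equation}\label{eq:sphere}
M(1-k/D).
\end{equation}
Fix the algorithm's randomness. We may assume that it measures each vector along exactly $k$ orthonormal directions. By induction, given the answers so far, the unmeasured components are independent, and each is uniform on a centered sphere in its unmeasured subspace. A measurement in an unmeasured subspace of dimension $D'$ multiplies the squared radius by a factor of conditional mean $1-1/D'$. For each vector, the squared radius divided by the remaining dimension is therefore a martingale, and the final squared radius has mean $1-k/D$. Adding the conditional variances proves \eqref{eq:sphere}.

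For the first bound, take the $\om_i$ uniform on the unit sphere of an $(m+1)$-dimensional subspace of $\e_p^\perp$, and let $r=\frac16n^{-\beta(m)}$. For $\epsilon\le1$, a volume comparison covers this sphere by at most $2(m+1)(1+2/\epsilon)^m\le(6/\epsilon)^m$ balls of radius $\epsilon$. So $K\le n$ balls of radius $6rK^{-1/m}\le K^{-1/d}$ cover the data, and $\X\in\Xd$. By \eqref{eq:sphere}, the mean squared error is at least $r^2/(n(m+1))$.

For the second bound, put $t=\lfloor p/(2m)\rfloor$, $M=\lfloor n/t\rfloor$ and $r=\frac12M^{-1/d}$. Draw $M$ independent uniform unit vectors in $\e_p^\perp$, use each for $t$ of the $\om_i$, and set the remaining $\om_i$ to zero. The data take at most $M+1$ values in a ball of radius $r$, so $\X\in\Xd$. Each vector is measured at most $p/2$ times, and $Mt\ge n/2$. By \eqref{eq:sphere}, the mean squared error is at least $(tr/n)^2M/3\ge r^2/(12M)$. It remains to note that $M\le4nm/p$.
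\end{IEEEproof}

Thus keeping $m+1$ random entries after one Haar rotation gives an exponent at least as good as that of any method using $m$ adaptive measurements.

\subsection{The Hadamard Preconditioner}
\begin{thm}\label{thm:hadamard}
With the Hadamard preconditioner, every estimator of $\overline\x$ or $\Cemp$ has worst-case error at least $\frac12e^{-4\sqrt m}\,n^{-1/2}$ on $\Xd$.
\end{thm}
\begin{IEEEproof}
Let $k$ be the least power of two with $k\ge2\sqrt m$. Then $4\le k<4\sqrt m$. Also $k\le p/2$, since $p\ge8$ is a power of two and $m\le p/2$. Let the first $k$ entries of each $\om_i$ be independent uniform signs divided by $\sqrt k$, let the others be zero, and put $r=2^{-k/2}$. The data take at most $2^k$ values, and $r\le K^{-1/d}$ for $K\le2^k$. Hence $\X\in\Xd$.

Fix any $\mathbf D$. With probability $2^{-k}$, the first $k$ entries of $\mathbf D\om_i$ are all positive, and then $\HD\om_i$ has exactly $p/k$ nonzero entries. Since $m\le p/2$, the mask avoids all of them with probability at least $(1-2/k)^m\ge e^{-4m/k}$.

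Whenever $(\HD\om_i)_{S_i}=\mathbf0$, the conditional law of $\om_i$ given the observations is symmetric about the origin, so its total variance is $1$. The $\om_i$ are conditionally independent. The mean squared error is therefore at least
\[
\frac{r^2}n\,2^{-k}e^{-4m/k}=\frac{4^{-k}e^{-4m/k}}n\ge\frac{e^{-8\sqrt m}}n .
\]
\end{IEEEproof}

Gaining any fixed power of $n$ with this preconditioner thus requires $m=\Omega(\log^2n)$. In particular, if $d$ is fixed and $p\le n^{1/(d+2)}$, the order of $m_0$ in Corollary~\ref{cor:large} cannot be reduced for the Hadamard scheme. With a Haar preconditioner and fixed $p$, a power of $n$ is gained as soon as $m>d+1$.

\section{Conclusions}
On data of covering dimension $d$, preconditioned sparsification allows unbiased estimation of the mean and covariance with exponent $\frac12+\beta(m-1)$, and no larger. The choice of preconditioner matters for this rate, although the Haar and Hadamard matrices satisfy the same entrywise bound.

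Two questions remain open. For biased estimators and fixed $m$, we have only placed the exponent between $\frac12+\beta(m-1)$ and $\frac12+\beta(m)$. Also, our bounds with explicit dependence on $p$ use exhaustive search, while the constant for the quadratic-time estimator grows with $\binom pm$. We do not know whether the bound of Corollary~\ref{cor:large} can be attained in polynomial time.

\appendices
\section{Concentration Inequalities}\label{app:ineq}
We use the following standard results.
\begin{enumerate}
\item[(I1)] For a unit vector $\vv$ and a Haar or Hadamard matrix $\UU$, $\P\{\sqrt p\,|(\UU\vv)_j|\ge t\}\le2e^{-t^2/2}$. These are the spherical cap bound and Hoeffding's inequality~\cite{Hoe}, respectively.
\item[(I2)] For a unit vector $\vv$, a Haar matrix $\UU$, a $q$-subset $T$ and $\tau\ge0$, $\P\{\sqrt p\,\|(\UU\vv)_T\|\le\tau\sqrt q\}\le(\sqrt e\,\tau)^q\le(2\tau)^q$ \cite[Lemma~2.2]{DG}.
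\item[(I3)] If $Y$ is the sum of a sample drawn without replacement from numbers in $[0,1]$, then $\P\{Y\le\E Y/4\}\le e^{-9\E Y/32}$. This is the Chernoff bound combined with \cite[Thm.~4]{Hoe}.
\item[(I4)] Let $\mathbf Z_i$ be independent centered $p\times p$ matrices with $\|\mathbf Z_i\|\le b$. If $\|\sum\E\mathbf Z_i\mathbf Z_i^\top\|$ and $\|\sum\E\mathbf Z_i^\top\mathbf Z_i\|$ are at most $\sigma^2$, then $(\E\|\sum\mathbf Z_i\|^2)^{1/2}\le C(\sigma\sqrt{\log p}+b\log p)$. This is the integrated form of \cite[Thm.~1.6]{Tro}.
\item[(I5)] Let $\mathbf M_1,\ldots,\mathbf M_L$ be independent $D\times D$ matrices with $\mathbf0\preceq\mathbf M_\ell\preceq b\mathbf I$ and $\E\mathbf M_\ell=\mathbf I$. Then $\sum\mathbf M_\ell\succeq\frac L2\mathbf I$ with probability at least $1-De^{-L/(8b)}$ \cite[Thm.~1.1]{Tro}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}
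Let $\Lambda=n^{-3}\mathbb Z^p\cap[-\lambda,\lambda]^p$, so that $|\Lambda|\le n^{5p}$. A \emph{codebook} $h$ is a list of $|h|\ge1$ points of $\Lambda$. Given $(T,\y_T)$, it returns the point of the list closest to $\y$ on the coordinates $T$, taking the first in case of a tie. We learn one codebook at each scale $r_\ell=2^{-\ell}$, for $1\le\ell\le L=\lfloor\log_2n\rfloor$, and then combine them.

\emph{Step 1: Learning at one scale.} Fix $r=r_\ell$. Say that $h$ \emph{misses} $(i,T,j)$ if the $j$-th entry of its output on $(T,(\y_i)_T)$ differs from $y_{ij}$ by more than $\lambda r$. With $(T,j)$ as in \eqref{eq:loss}, let
\[
R(h)=\sum_{i=1}^n\P_{T,j}\{h\text{ misses }(i,T,j)\}.
\]
For each $i\in\mathcal I$, draw a uniform $q$-subset $T_i\subset S_i$ and a uniform $j_i\in S_i\setminus T_i$. Let $\widehat R(h)$ count the missed triples $(i,T_i,j_i)$. This count uses only observed entries. Let $h_\ell$ minimize $\widehat R(h)+\mathrm{pen}(h)$, where $\mathrm{pen}(h)=6p|h|\log n$.

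Condition on $\UU$. For fixed $h$, the count $\widehat R(h)$ is a sum of independent indicators with total mean $R(h)/2$. Hence
\[
\E e^{-\widehat R(h)}\le e^{-(1-1/e)R(h)/2}\le e^{-R(h)/4}.
\]
Also $\sum_he^{-\mathrm{pen}(h)}\le\sum_{K\ge1}n^{-pK}\le1$. Summing over $h$ gives
\[
\E\exp\big(R(h_\ell)/4-\widehat R(h_\ell)-\mathrm{pen}(h_\ell)\big)\le1 .
\]
By Jensen's inequality and the definition of $h_\ell$, every codebook $h$ that depends only on $\X$ and $\UU$ satisfies
\begin{equation}\label{eq:oracle}
\E[R(h_\ell)\mid\UU]\le2R(h)+24\,p|h|\log n .
\end{equation}

\emph{Step 2: A good codebook exists.} Put $\eta=\tau_qr/(8\lambda)$ and $K=\lceil(2A/\eta)^d\rceil$. By \eqref{eq:class}, there is a set of at most $K$ samples such that every sample is within $\eta$ of one of them. Choose this net independently of $\UU$. On $\GG$, let $h$ consist of the vectors $\y_l$ of the net, rounded toward zero to $\Lambda$. Rounding changes each entry by at most $n^{-3}\le\lambda\eta$, because $\tau_q\ge p/(2n)$ and $r\ge1/n$.

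Suppose that $\GG$ holds and that $h$ selects the net point $\x_l$ for $(i,T)$. Comparing with a net point within $\eta$ of $\x_i$, and allowing for two roundings, gives
\[
\|(\y_i-\y_l)_T\|\le3\lambda\eta\sqrt q=\tfrac38\tau_qr\sqrt q .
\]
If $h$ misses $(i,T,j)$, then $\lambda r<\lambda\|\x_i-\x_l\|+\lambda\eta$, so $\|\x_i-\x_l\|>r/2$. The event in \eqref{eq:small} then occurs for $\vv=\x_i-\x_l$. A union bound over the net gives $\E[1_\GG R(h)]\le nK/N$. We combine this with \eqref{eq:oracle} and the inequality $\min\{1,u\}\le u^{2/d}$:
\begin{equation}\label{eq:miss}
\frac1n\E[1_\GG R(h_\ell)]\le\min\Big\{1,\frac{CK\log n}N\Big\}\le C\Big(\frac{A\lambda}{\tau_qr_\ell}\Big)^2N^{-2/d}\log n .
\end{equation}

\emph{Step 3: Combining the scales.} To predict an entry $j\notin T$, start from $g_0=0$. Let $g_\ell$ be the point of the interval $[g_{\ell-1}-\lambda r_{\ell-1},\,g_{\ell-1}+\lambda r_{\ell-1}]$ closest to the $j$-th entry returned by $h_\ell$, where $r_0=1$. Output $g_L$. Then $|g_L|\le2\lambda$.

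On $\GG$ we have $|y_j-g_0|\le\lambda$. As long as no codebook has missed, the interval contains $y_j$, and induction gives $|y_j-g_\ell|\le\lambda r_\ell$. If the first miss occurs at scale $\ell$, the remaining moves total at most $2\lambda r_{\ell-1}$, so $|y_j-g_L|\le6\lambda r_\ell$. Therefore, on $\GG$,
\[
\frac1n\sum_{i=1}^na_i\le\lambda^2r_L^2+36\lambda^2\sum_{\ell=1}^Lr_\ell^2\,\frac{R(h_\ell)}n .
\]
By \eqref{eq:miss} and $r_L<2/n$, the expectation on $\GG$ is at most $CA^2\tau_q^{-2}N^{-2/d}\log^4n=C\rho_q^2$.\hfill\IEEEQED

\section{A Nearest-Neighbor Predictor}\label{app:nn}
Let $\UU$ be Haar and $q=m-1$. For a pair $(T,j)$, call $l\in\mathcal I$ a \emph{donor} if $S_l=T\cup\{j\}$. Predict $y_j$ by the $j$-th entry of the donor closest to $\y$ on $T$, clipped to $[-\lambda,\lambda]$. If there is no donor, predict zero. For fixed $p$, all predictions take $O(n^2)$ time. We show that this rule satisfies Theorem~\ref{thm:pred} with $C_p$ in place of $C$.

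Fix $(T,j)$. Each index is a donor with probability $\pi=\frac12\binom pm^{-1}$, independently of the other indices and of $\UU$. Let $\Delta_i$ be the distance from $\x_i$ to the nearest donor in $\R^p$, with $\Delta_i=2$ if there is none. For $t<2$, \eqref{eq:class} splits the data into at most $2(2A/t)^d$ groups of diameter at most $t$. A group of size $s$ contributes on average $s(1-\pi)^s\le1/\pi$ samples whose group has no donor. Thus
\[
\frac1n\sum_i\P\{\Delta_i>t\}\le\min\Big\{1,\frac{2(2A/t)^d}{\pi n}\Big\}\le\frac{C_pA^2n^{-2/d}}{t^2}.
\]
Integrating against $2t\,dt$, with the trivial bound for $t<1/n$, gives $\frac1n\sum_i\E\Delta_i^2\le C_pA^2n^{-2/d}\log n$.

Now condition on a nonempty set of donors. On $\GG$, the selected donor $l$ satisfies $\|(\y_i-\y_l)_T\|\le\lambda\sqrt q\,\Delta_i$. By (I2), a union bound over the donors, and $q\ge2$,
\[
\P\{\GG\text{ holds and }\|\x_i-\x_l\|>t\}\le\min\big\{1,\,n(2\lambda\Delta_i/t)^q\big\}\le\frac{4n^{2/q}\lambda^2\Delta_i^2}{t^2}.
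\]
Integrating again gives $\E[1_\GG\|\x_i-\x_l\|^2]\le n^{-2}+Cn^{2/q}\lambda^2\Delta_i^2\log n$. On $\GG$, the prediction error is at most $\lambda\|\x_i-\x_l\|$, or at most $\lambda\Delta_i$ if there is no donor. Averaging over $i$, the donors and $(T,j)$ yields
\[
\E\Big[1_\GG\,\frac1n\sum_ia_i\Big]\le C_pA^2n^{2/q-2/d}\log^4n\le C_p\rho_q^2 .
\]
\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{PB} F.~Pourkamali-Anaraki and S.~Becker, ``Preconditioned data sparsification for big data with applications to PCA and K-means,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017. arXiv:1511.00152.
\bibitem{AKS} M.~Azizyan, A.~Krishnamurthy, and A.~Singh, ``Extreme compressive sampling for covariance estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. arXiv:1506.00898.
\bibitem{CR} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.
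\bibitem{OWNB} G.~Ongie, R.~Willett, R.~D. Nowak, and L.~Balzano, ``Algebraic variety models for high-rank matrix completion,'' in \emph{Proc. ICML}, 2017.
\bibitem{Bak} N.~S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \emph{J. Complexity}, vol.~31, 2015 (Russian original, 1959).
\bibitem{LPSZ} R.~Leluc, F.~Portier, J.~Segers, and A.~Zhuman, ``Speeding up Monte Carlo integration: Control neighbors for optimal convergence,'' arXiv:2305.06151.
\bibitem{SZ} L.~Sanguiao Sande and L.-C. Zhang, ``Design-unbiased statistical learning in survey sampling,'' arXiv:2003.11423.
\bibitem{GJ} V.~P. Godambe and V.~M. Joshi, ``Admissibility and Bayes estimation in sampling finite populations.~I,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
\bibitem{HK} B.~R. Hunt and V.~Y. Kaloshin, ``Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces,'' \emph{Nonlinearity}, vol.~12, 1999.
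\bibitem{BGS} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak, ``Regularity of almost-surely injective projections in Euclidean spaces,'' arXiv:2301.11918.
\bibitem{BKW} S.~Bamberger, F.~Krahmer, and R.~Ward, ``Johnson--Lindenstrauss embeddings with Kronecker structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~43, 2022.
\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan, ``On the stability and accuracy of least squares approximations,'' \emph{Found. Comput. Math.}, vol.~13, 2013.
\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{DG} S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, vol.~22, 2003.
\bibitem{Tro} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
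\end{thebibliography}
\end{document}
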